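# A short proof of the limit theorem for the edge-count process under circular block permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2019) calibrates a graph-based change-point test by circular block permutation, and states that the standardized edge-count process has a Gaussian limit. We give a short, elementary derivation of the limit, which also shows that the statement needs a correction. The process is asymptotically Gaussian given the random starting point, so unconditionally it is a finite Gaussian mixture. This mixture can be non-Gaussian under all of the original hypotheses. We prove a necessary and sufficient condition, on the first two moments, for the original conclusion. The only other assumption is that the maximum degree is of smaller order than the square root of the number of edges, and this follows from the original hypotheses. The proof uses an exact representation by independent variables and one application of the Efron–Stein inequality.

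## 1. Introduction

A change-point test asks whether the distribution of a sequence of observations shifts at an unknown time. For high-dimensional or non-Euclidean observations, one can join similar observations by edges and count the edges that cross each candidate split. This count is the two-sample statistic of Friedman and Rafsky (1979), and Chen and Zhang (2015) turned it into a scan statistic. To allow for local dependence, Chen (2019) permutes blocks of observations, cut from a random starting point. The main result of that paper, its Theorem 5.1, asserts a Gaussian limit for the standardized counts and underlies its analytic $p$-values.

Several proofs of related limits are known for ordinary permutations. Chen and Zhang (2015), Chu and Chen (2019) and Zhu and Chen (2024) apply Stein's method under a bootstrap distribution and then condition on the sample sizes. Janson (2023) proves a functional limit theorem for the number of edges among the first vertices of a random order. He assumes a maximum-degree condition and uses continuous-time martingales. Wu, Cai, Chen and Zhou (2026) treat weighted graphs under spectral conditions, using martingales under the permutation distribution. These last two papers are the closest to the present one.

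In this note we find the limit under circular block permutation by a shorter route. **Theorem 5.1 of Chen (2019) is false as printed**, and we give two counterexamples. Under weaker hypotheses, we prove its conclusion for exactly those graph sequences for which it is true, and we describe the distribution in the remaining cases.

The idea is to split the count into a linear and a quadratic part whose coefficients sum to zero. At a binomial time, both parts are exactly sums of orthogonal functions of independent variables. This one identity gives the permutation moments, controls the effect of randomizing the time, and reduces the limit theorem to a short lemma.

The ingredients have earlier sources. Decompositions of this kind appear in Barbour and Eagleson (1986). The form used here, and the covariances in Theorem 4.1, are in Wu et al. (2026); see also Chu and Chen (2019). The binomial coupling is due to Hájek (1960), and Janson (2023) also uses it. Lemma A.2 is a bounded-summand relative of the theorem of de Jong (1987). Its proof combines the characteristic-function form of Stein's method (Tikhomirov, 1980) with the use of the Efron–Stein inequality in Chatterjee (2008). Our contribution is the short argument assembled from these ideas, and the corrected statement.

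Section 2 recalls the setting, and Section 3 shows the effect of the starting point. Section 4 gives the decomposition and its moments. Section 5 states the limit theorem, which is proved in Appendix A. Section 6 compares the proof with earlier ones.

## 2. A brief review of Chen (2019)

Fix a block size $L$ and let $n=mL$ with $m\ge4$. If necessary, isolated pseudo-observations are appended to make $n$ divisible by $L$. Let $G=G_n$ be a simple graph on $\{1,\dots,n\}$ with $|G|\ge1$ edges and maximum degree $\Delta$. The graph is held fixed in all probability statements.

Place $1,\dots,n$ on a circle. For $\omega\in\Omega=\{1,\dots,L\}$, the *blocking* $\omega$ cuts the circle into $m$ blocks of $L$ consecutive nodes, one of which starts at $\omega$. Circular block permutation (CBP) chooses $\omega$ uniformly and then puts the blocks in uniformly random order. A subscript $\omega$ on $\mathsf E$, $\mathsf{Var}$ or $\mathsf{Cov}$ indicates conditioning on the blocking.

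Let $R_G(t)$ be the number of edges with exactly one end in the first $t$ positions. For $0<w<1$, with $[\cdot]$ the integer part, put

$$
\sigma^2(w)=\mathsf{Var}_{\rm CBP}R_G([mw]L),\qquad
Z(w)=-\frac{R_G([mw]L)-\mathsf E_{\rm CBP}R_G([mw]L)}{\sigma(w)} .
$$

Let $D_i$ be the number of edges leaving block $i$, and let $\mathsf E_\Omega$ denote the average over blockings. The original hypotheses also involve sets of edges $A_{x,L,1}\subseteq A_{x,L,2}$ attached to each edge or node $x$. Only two features of their definition matter here.

- For an edge $e$, both sets contain every edge that shares a node with $e$, including $e$.
- Their edges can be reached from $x$ in a bounded number of steps. Each step follows an edge or moves less than $L$ places around the circle. The sets therefore have bounded size when $\Delta$ is bounded.

We write $\asymp$ for "of the same order", which Chen (2019) denotes by $O$. Our $O$ has its usual meaning.

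**Condition 1.** $|G|\asymp n^\alpha$ for some $1\le\alpha<8/7$, and

$$
\sum_{e\in G}|A_{e,L,1}||A_{e,L,2}|=o(n|G|^{1/2}),\qquad \sum_{i=1}^n|A_{i,L,1}||A_{i,L,2}|=o(n^{3/2}).
$$

**Condition 2.** $\mathsf E_\Omega\sum_iD_i^2-m^{-1}(\mathsf E_\Omega\sum_iD_i)^2\asymp\mathsf E_\Omega\sum_iD_i^2$.

**Condition 3.** $\mathsf E_\Omega\sum_iD_i^2\asymp|G|$.

**Claim 2.1** (Chen, 2019, Theorem 5.1). *Assume Condition 1 and one of Conditions 2 and 3. For each $0<\epsilon<1/2$, the finite-dimensional distributions of $\{Z(w):\epsilon<w<1-\epsilon\}$ tend to those of a Gaussian process.*

## 3. The effect of the random starting point

The blocking is a single random choice that affects every edge, so its influence need not average out.

**Example 3.1.** Let $L=2$, and let $G$ have the edges $\{2i-1,2i\}$ for $1\le i\le m$. This is the nearest-neighbor graph of the sequence $x_1,x_1,x_2,x_2,\dots$, where the $x_i$ are independent draws from a continuous distribution. That sequence is $1$-dependent and has no change-point.

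All $D_i$ equal $0$ when $\omega=1$, and all equal $2$ when $\omega=2$. Thus $\mathsf E_\Omega\sum D_i^2=2m$ and $\mathsf E_\Omega\sum D_i=m=|G|$, which gives Conditions 2 and 3. Condition 1 holds because both of its sums are $O(n)$.

When $\omega=1$, the count $R_G(2[mw])$ is identically zero. When $\omega=2$, it has mean $M\asymp n$ and variance $O(n)$, by (4.1) and (4.5) below. Hence its CBP mean is $M/2$, and $\sigma(w)\sim M/2$. It follows that

$$
Z(w)\ \text{converges in distribution to the uniform law on }\{-1,+1\}.
$$

So Claim 2.1 fails, even along subsequences.

The proof in Chen (2019, Appendix A.2) treats distant edge indicators as independent under a block bootstrap that keeps the random starting point. In this example they are dependent, since all of them vanish when $\omega=1$. We therefore fix $\omega$ first and average over it at the end.

## 4. Analytic expressions under a fixed blocking

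In this section $\omega$ is fixed, and $C$ denotes constants that depend only on $L$.

### 4.1. Decomposition of $R_G(aL)$

For $i\ne j$, let $W_{ij}$ be the number of edges between blocks $i$ and $j$, so that $D_i=\sum_{j\ne i}W_{ij}\le L\Delta$. Put $c_0(\omega)=\sum_{i<j}W_{ij}$ and $\bar D=2c_0(\omega)/m$. Define

$$
d_i=D_i-\bar D,\qquad b_{ij}=W_{ij}-\frac{\bar D}{m-1}-\frac{d_i+d_j}{m-2},\qquad
V_1=\sum_id_i^2,\qquad V_2=\sum_{i<j}b_{ij}^2 .
$$

Then $\sum_id_i=0$, and $\sum_{j\ne i}b_{ij}=0$ for every $i$. Since $|b_{ij}-W_{ij}|\le C\Delta/m$ and $c_0(\omega)\le mL\Delta$,

$$
|d_i|+\sum_{j\ne i}|b_{ij}|\le C\Delta,\qquad \Big|V_2-\sum_{i<j}W_{ij}^2\Big|\le C\Delta^2. \tag{4.1}
$$

Let $S_a$ be the set of the first $a$ blocks in the random order, and put

$$
Q_1(a)=\sum_{i\in S_a}d_i,\qquad Q_2(a)=\sum_{i,j\in S_a,\ i<j}b_{ij},\qquad \beta_a=\frac{m-2a}{m-2}.
$$

Summing $W_{ij}$ over $i\in S_a$ and $j\notin S_a$, and using the zero sums, gives

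$$
R_G(aL)=\frac{a(m-a)}{m-1}\bar D+\beta_aQ_1(a)-2Q_2(a). \tag{4.2}
$$

Generate the order by giving the blocks independent uniform labels $U_1,\dots,U_m$ in $[0,1]$ and sorting them. Let

$$
N_p=\#\{i:U_i\le p\},\qquad \eta_i(p)=I_{U_i\le p}-p.
$$

The process $(N_p)$ depends only on the sorted values, so it is independent of the order. Since $S_{N_p}=\{i:U_i\le p\}$, the zero sums give the exact identities

$$
Q_1(N_p)=\sum_id_i\,\eta_i(p),\qquad Q_2(N_p)=\sum_{i<j}b_{ij}\,\eta_i(p)\eta_j(p). \tag{4.3}
$$

### 4.2. Mean and covariance

Write $(x)_r=x(x-1)\cdots(x-r+1)$ and $\kappa_r(a,a')=(a)_r(m-a')_r/(m)_{2r}$.

**Theorem 4.1.** *For $r,s\in\{1,2\}$ and $0\le a\le a'\le m$,*

$$
\mathsf E_\omega Q_r(a)=0,\qquad \mathsf E_\omega[Q_r(a)Q_s(a')]=I_{r=s}\,V_r\,\kappa_r(a,a'). \tag{4.4}
$$

*Proof.* Let $0\le p\le q\le1$. Since $\mathsf E[\eta_i(p)\eta_i(q)]=p(1-q)$, the identities (4.3) give

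$$
\mathsf E_\omega Q_r(N_p)=0,\qquad \mathsf E_\omega[Q_r(N_p)Q_s(N_q)]=I_{r=s}\,V_r\,p^r(1-q)^r .
$$

The product $(N_p)_r(m-N_q)_r$ counts the $2r$-tuples of distinct blocks whose first $r$ labels are at most $p$ and whose last $r$ labels exceed $q$. Hence $\mathsf E\kappa_r(N_p,N_q)=p^r(1-q)^r$.

Let $f(a,a')$ be the difference between the two sides of either identity in (4.4). As $(N_p,N_q)$ is independent of the order, we have shown that

$$
0=\mathsf Ef(N_p,N_q)=\sum_{a\le a'}f(a,a')\binom{m}{a,\ a'-a,\ m-a'}p^a(q-p)^{a'-a}(1-q)^{m-a'} .
$$

The right side is a homogeneous polynomial in $(p,q-p,1-q)$. It vanishes on the simplex, hence on the positive orthant, so $f=0$. $\square$

By (4.2) and (4.4), for $a\le a'$,

$$
\begin{aligned}
\mathsf E_\omega R_G(aL)&=2\kappa_1(a,a)\,c_0(\omega),\\
\mathsf{Cov}_\omega\big(R_G(aL),R_G(a'L)\big)&=\beta_a\beta_{a'}\kappa_1(a,a')\,V_1(\omega)+4\kappa_2(a,a')\,V_2(\omega).
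\end{aligned}\tag{4.5}
$$

## 5. Limiting distribution of the process

The hypothesis missing from Claim 2.1 is the following. By (4.5), it is an explicit condition on the three numbers $c_0,V_1,V_2$ of each blocking.

**Condition 4.** For all $u,w\in(\epsilon,1-\epsilon)$ and $\omega\in\Omega$, we have $\mathsf E_\omega Z(w)\to0$, and $\mathsf{Cov}_\omega(Z(u),Z(w))$ has a limit that does not depend on $\omega$.

**Theorem 5.1.** *Assume Condition 1 or, more generally, that $\Delta=o(|G|^{1/2})$.*

*(a) Fix $w_1,\dots,w_K\in(0,1)$ and $\theta\in\mathbb R^K$. Let $\mathbf Z=(Z(w_1),\dots,Z(w_K))^\top$, and let $\mu_\omega$ and $\Sigma_\omega$ be its mean and covariance given $\omega$. With $\iota=\sqrt{-1}$, for all large $n$ and every $\omega$,*

$$
\Big|\mathsf E_\omega e^{\iota\theta^\top\mathbf Z}-e^{\iota\theta^\top\mu_\omega-\theta^\top\Sigma_\omega\theta/2}\Big|\le C\Big(\frac{\Delta}{|G|^{1/2}}+n^{-1/4}\Big),
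$$

*where $C$ depends only on $L$, $\theta$ and the $w_k$. Under CBP, the characteristic function of $\mathbf Z$ is therefore within the same bound of that of the mixture $L^{-1}\sum_\omega\mathcal N(\mu_\omega,\Sigma_\omega)$.*

*(b) Fix $0<\epsilon<1/2$. Under CBP, the finite-dimensional distributions of $\{Z(w):\epsilon<w<1-\epsilon\}$ tend to those of a Gaussian process if and only if Condition 4 holds.*

Appendix A contains the proof. It does not use Condition 2, Condition 3, the bound $\alpha<8/7$, or the last sum in Condition 1.

**Remark 5.2.** For $p$-values, a Gaussian approximation whose covariance depends on $n$ is enough. Part (a) supplies one, with mean zero and covariance $\mathsf{Cov}_{\rm CBP}(\mathbf Z)$, whenever $\mu_\omega\to0$ and $\Sigma_\omega-\Sigma_{\omega'}\to0$ for all $\omega,\omega'$. This is automatic for $L=1$. For general $L$, by (4.5) and (A.1), it holds if

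$$
c_0(\omega)-c_0(\omega')=o(|G|^{1/2}),\quad V_1(\omega)-V_1(\omega')=o(V_1(\omega)+|G|),\quad V_2(\omega)-V_2(\omega')=o(|G|).
$$

**Remark 5.3.** For a single limit to exist, convergence of the covariance must be assumed even when $L=1$. For odd $n$, take a path. For even $n$, take a path on $n/2$ nodes and attach a leaf to each node. Conditions 1 and 3 hold, and $V_2=n+O(1)$. We have $V_1=O(1)$ for odd $n$ and $V_1=n+O(1)$ for even $n$. By (4.5),

$$
\mathsf{Cov}\big(Z(\tfrac14),Z(\tfrac34)\big)=\frac{V_2-V_1}{3V_1+9V_2}+o(1).
$$

This tends to $1/9$ along odd $n$ and to $0$ along even $n$. By part (b), it is a second counterexample to Claim 2.1.

## 6. Discussion

### 6.1. Comparison with earlier proofs

The argument in Chen (2019) has four stages. It computes the variance by enumerating configurations of two edges, and applies a normal approximation theorem with nested dependency neighborhoods. It then conditions on the bootstrap sample sizes and compares two variances under Condition 2 or 3. Here (4.3) replaces the enumeration, a second-moment bound replaces both the conditioning and the variance comparison, and the normal approximation is proved directly.

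The proofs of Janson (2023) and Wu et al. (2026), as those authors describe them, rest on martingale limit theory. The present proof quotes no central limit theorem, computes no moment beyond the second, and needs no process convergence to undo the random time. Those two papers also establish tightness, which is not part of Claim 2.1 and is not proved here.

### 6.2. Consequences for $p$-values

Our counterexamples do not concern $p$-values obtained by sampling CBPs directly. They concern analytic approximations based on a single Gaussian process, which require the blockings to agree as in Remark 5.2. For a given graph, this can be examined by computing $c_0,V_1,V_2$ for each of the $L$ blockings. We do not determine which models of dependent data produce such agreement.

## References

Barbour, A. D. and Eagleson, G. K. (1986). Random association of symmetric arrays. *Stochastic Anal. Appl.* **4** 239–281.

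Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* **36** 1584–1610.

Chen, H. (2019). Change-point detection for multivariate and non-Euclidean data with local dependency. arXiv:1903.01598.

Chen, H. and Zhang, N. (2015). Graph-based change-point detection. *Ann. Statist.* **43** 139–176.

Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. *Ann. Statist.* **47** 382–414.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75** 261–277.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* **7** 697–717.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5** 361–374.

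Janson, S. (2023). Uncovering a graph. arXiv:2312.13823.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* **14** 753–758.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25** 790–809.

Wu, C., Cai, Z., Chen, H. and Zhou, D. (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.

Zhu, Y. and Chen, H. (2024). Limiting distributions of graph-based test statistics on sparse and dense graphs. *Bernoulli* **30**. arXiv:2108.07446.

## Appendix A. Proofs

### A.1. Proof of Theorem 5.1

We use two lemmas, proved in Sections A.2 and A.3.

**Lemma A.1.** *For $r\in\{1,2\}$ and $0\le a\le m$,*

$$
\mathsf E_\omega\big(Q_r(N_{a/m})-Q_r(a)\big)^2\le CV_r\,m^{-1/2}.
$$

**Lemma A.2.** *Let $U_1,\dots,U_m$ be independent. For $1\le i,j\le m$, let $H_{ij}=H_{ji}$ be a real function of $(U_i,U_j)$, so that $H_{ii}$ depends only on $U_i$. Suppose that, for all $i$ and $j$,*

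$$
\mathsf E[H_{ij}\mid U_l,\ l\ne j]=0,\qquad \sum_{l}\|H_{lj}\|_\infty\le\delta .
$$

*Put $T=\sum_{i\le j}H_{ij}$ and $v=\mathsf ET^2$. Then $|\mathsf Ee^{\iota T}-e^{-v/2}|\le\delta(7\sqrt v+v)$.*

In the rest of this subsection, $c$ and $C$ are positive constants depending only on $L$, $\theta$ and the $w_k$, and $n$ is large.

*The degree condition.* Assume Condition 1. Each of the $\Delta$ edges at a node of maximum degree contributes at least $\Delta^2$ to its first sum. Thus $\Delta^3=o(n|G|^{1/2})=o(|G|^{3/2})$, and so $\Delta=o(|G|^{1/2})$.

*Part (a).* Put $a_k=[mw_k]$, $p_k=a_k/m$ and $\sigma_k=\sigma(w_k)$. Any two nodes are separated by some blocking, so $\sum_\omega c_0(\omega)\ge|G|$. Since $W_{ij}^2\ge W_{ij}$, (4.1) gives $V_2(\omega)\ge c_0(\omega)-C\Delta^2$. Also $\kappa_r(a_k,a_k)\to w_k^r(1-w_k)^r>0$. A variance is at least the average of the conditional variances, so (4.5) yields

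$$
\sigma_k^2\ \ge\ c\sum_{\omega}\big(\beta_{a_k}^2V_1(\omega)+V_2(\omega)\big)\ \ge\ c\,(|G|-C\Delta^2)\ \ge\ \tfrac c2|G|. \tag{A.1}
$$

Now fix $\omega$, and let $\|\cdot\|$ be the $L^2$ norm given $\omega$. By (4.2) and (4.4),

$$
T_0:=\theta^\top(\mathbf Z-\mu_\omega)=\sum_k\frac{\theta_k}{\sigma_k}\big(2Q_2(a_k)-\beta_{a_k}Q_1(a_k)\big).
$$

Since $\mathsf E_\omega Z(w)^2\le L\,\mathsf E_{\rm CBP}Z(w)^2=L$, we have $\|T_0\|\le C$. Define $T$ by replacing each $Q_r(a_k)$ with $Q_r(N_{p_k})$, keeping the coefficients unchanged. Lemma A.1 and the first inequality in (A.1) give $\|T-T_0\|\le Cm^{-1/4}$. In particular, $\|T\|\le C$.

By (4.3), $T=\sum_{i\le j}H_{ij}$, where

$$
H_{ii}=-d_i\sum_k\frac{\theta_k\beta_{a_k}}{\sigma_k}\eta_i(p_k),\qquad
H_{ij}=2b_{ij}\sum_k\frac{\theta_k}{\sigma_k}\eta_i(p_k)\eta_j(p_k)\quad(i\ne j).
$$

By (4.1), (A.1) and $|\beta_a|\le2$, Lemma A.2 applies with $\delta=C\Delta/|G|^{1/2}$. The functions $e^{\iota x}$ and $e^{-x^2/2}$ are $1$-Lipschitz, so

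$$
\big|\mathsf E_\omega e^{\iota T_0}-e^{-\|T_0\|^2/2}\big|
\le\big|\mathsf E_\omega e^{\iota T}-e^{-\|T\|^2/2}\big|+2\|T-T_0\|
\le C\Big(\frac{\Delta}{|G|^{1/2}}+m^{-1/4}\Big).
$$

As $\|T_0\|^2=\theta^\top\Sigma_\omega\theta$, this proves (a).

*Part (b).* Condition 4 is sufficient by (a) and Lévy's continuity theorem.

Conversely, suppose that $\theta^\top\mathbf Z$ converges in law to $\mathcal N(x_0,v_0)$. The pairs $(\theta^\top\mu_\omega,\theta^\top\Sigma_\omega\theta)$ are bounded. Take any subsequence along which all of them converge, with limits $(x_\omega,v_\omega)$. By (a), $L^{-1}\sum_\omega\mathcal N(x_\omega,v_\omega)=\mathcal N(x_0,v_0)$. Comparing moment generating functions gives

$$
\frac1L\sum_\omega\exp\big\{s(x_\omega-x_0)+s^2(v_\omega-v_0)/2\big\}=1\qquad(s\in\mathbb R).
$$

A term with $(x_\omega,v_\omega)=(x_0,v_0)$ equals $1$. Any other term tends to $0$ or $\infty$ as $s\to\infty$. Since the average stays at $1$, no term tends to $\infty$, and then none can tend to $0$.

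Hence every pair converges to $(x_0,v_0)$ along the full sequence. Moreover $x_0=0$, because $\sum_\omega\mu_\omega=0$. As $\theta$ and the $w_k$ are arbitrary, Condition 4 follows. $\square$

### A.2. Proof of Lemma A.1

The numerator of $\kappa_r$ is a product of $2r$ affine factors, each at most $m$ in absolute value on $[0,m]^2$. Its denominator is at least $(m/4)^{2r}$. So the partial derivatives of $\kappa_r$ are bounded by $C/m$ there. By Theorem 4.1, for $a\le a'$,

$$
\mathsf E_\omega\big(Q_r(a')-Q_r(a)\big)^2=V_r\big\{\kappa_r(a,a)+\kappa_r(a',a')-2\kappa_r(a,a')\big\}\le CV_r\frac{|a'-a|}{m}.
$$

The resulting bound is symmetric in $a$ and $a'$. Now condition on $N_{a/m}$, which is independent of the order. It is binomial with mean $a$, so $\mathsf E|N_{a/m}-a|\le\sqrt m$, and the lemma follows. $\square$

### A.3. Proof of Lemma A.2

Put

$$
X_j=\sum_{i\le j}H_{ij},\qquad Y_j=\sum_{i=1}^mH_{ij},\qquad \Gamma=\sum_jX_jY_j .
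$$

Then $T=\sum_jX_j$ and $|X_j|,|Y_j|\le\delta$. The terms $H_{ij}$ with $i\le j$ are orthogonal: given two of them, integrate over a variable that occurs in only one. Hence

$$
\mathsf E\Gamma=\sum_j\mathsf EX_j^2=v,\qquad \sum_j\mathsf EY_j^2\le2v .
$$

The variable $T-Y_j$ does not involve $U_j$, while $X_j$ integrates to zero over $U_j$. So $\mathsf E[X_je^{\iota s(T-Y_j)}]=0$, and $\varphi(s)=\mathsf Ee^{\iota sT}$ satisfies

$$
\varphi'(s)=\iota\sum_j\mathsf E\big[X_j(1-e^{-\iota sY_j})e^{\iota sT}\big].
$$

Since $|1-e^{-\iota y}-\iota y|\le y^2/2$, for $0\le s\le1$ this differs from $-s\,\mathsf E[\Gamma e^{\iota sT}]$ by at most $\delta v$. Therefore

$$
|\varphi'(s)+sv\varphi(s)|\le\sqrt{\mathsf{Var}\,\Gamma}+\delta v .
$$

Multiplying by $e^{(s^2-1)v/2}\le1$ and integrating over $[0,1]$ gives

$$
|\varphi(1)-e^{-v/2}|\le\sqrt{\mathsf{Var}\,\Gamma}+\delta v. \tag{A.2}
$$

Let a superscript $(i)$ mean that $U_i$ has been replaced by an independent copy. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) states that every square-integrable function $F$ of independent variables satisfies $\mathsf{Var}\,F\le\frac12\sum_i\mathsf E(F-F^{(i)})^2$.

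Replacing $U_i$ changes each of $X_j$ and $Y_j$ by at most $\gamma_{ij}$, where $\gamma_{ii}=2\delta$ and $\gamma_{ij}=2\|H_{ij}\|_\infty$ for $j\ne i$. Thus

$$
|\Gamma-\Gamma^{(i)}|\le\sum_j\gamma_{ij}\big(|X_j|+|Y_j^{(i)}|\big).
$$

The row and column sums of $(\gamma_{ij})$ are at most $4\delta$, and $Y_j^{(i)}$ has the law of $Y_j$. By the Efron–Stein and Cauchy–Schwarz inequalities,

$$
\mathsf{Var}\,\Gamma\le4\delta\sum_{i,j}\gamma_{ij}\big(\mathsf EX_j^2+\mathsf EY_j^2\big)\le48\,\delta^2v .
$$

Substituting this in (A.2) proves the lemma. $\square$
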